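# The size of linear programs for arbitrage upper bounds in the presence of basket option quotes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peña, Vera, and Zuluaga showed that the portfolios of vanilla calls that super-replicate a basket call have a lifted polyhedral description of linear size. We determine what happens when calls on indices and spreads may also enter the hedge. Fix any list of underlyings with integer weights that includes the individual assets, and quote each on a common grid of strikes of mesh $1/m$. The smallest description then has size $\Theta(m^\tau)$, where $\tau$ is the matroid tree-width of the weight vectors. If we tolerate the largest error caused by widening the bid-ask quotes by $\varepsilon$ on average, the smallest size is $\Theta(m+\min\{m,\varepsilon^{-1/2}\}^\tau)$. The constants depend on the list of weights. For one equally weighted index on a fixed even number $n$ of assets, with $m$ arbitrary strikes per underlying, the worst-case size is $\Theta(m^{n/2+1})$.

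*Keywords:* Basket options, arbitrage bounds, bid-ask spreads, linear programming, extended formulations, matroid tree-width

## 1. Introduction

A static-arbitrage upper bound on an option is the cost of the cheapest portfolio of quoted instruments whose payoff dominates that of the option. For a basket call hedged with vanilla calls, such bounds were obtained by Hobson, Laurence, and Wang (2005) and d'Aspremont and El Ghaoui (2006). Peña, Vera, and Zuluaga (2012) incorporated bid-ask spreads by describing the whole set of super-replicating portfolios. With $n$ assets and $m$ strikes per asset, the payoff of a portfolio is linear on each of about $m^n$ cells. They showed that the conditions for all these cells collapse to $O(mn)$ inequalities.

Their numerical example compares the resulting bounds with the quoted calls on the DJX index. Those calls could themselves be used in the hedge, as could calls on sector indices and spreads. We ask how much of the collapse survives when they are.

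Markets with basket quotes have been treated by relaxations (d'Aspremont and El Ghaoui, 2006), by an explicit linear program for two assets (Peña, Vera, and Zuluaga, 2010), by Dantzig–Wolfe decomposition (Peña, Saynac, Vera, and Zuluaga, 2010), and by cutting planes (Neufeld, Papapantoleon, and Xiang, 2023). These works do not determine how small a formulation can be.

We determine this up to a constant factor for every fixed list of integer weight vectors containing the individual assets, with a common grid of strikes. The exponent of $m$ is the tree-width of the list in the sense of Hliněný and Whittle (2006). For instance, $k$ indices in general position give the exponent $\min\{n,k+1\}$. If all pairwise spreads are quoted, the exponent is $n$ and no collapse is possible. We also find the optimal size when an error measured by the bid-ask spread is allowed.

The upper bound adapts known ideas: tree realizations of linear codes (Forney, 2003; Kashyap, 2009) and the conversion of dynamic programs into linear programs (Martin, Rardin, and Campbell, 1990; Kolman and Koutecký, 2015). Our main contribution is the matching lower bound.

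The closest lower bounds we know concern binary variables. Aboulker, Fiorini, Huynh, Macchia, and Seif (2019) prove a bound $2^{\Omega(\mathrm{tw})}$ for correlation polytopes of graphs in a proper minor-closed class. Faenza, Muñoz, and Pokutta (2022) show that some 0/1 sets nearly attain the tree-width upper bound. Our bound has the exact exponent, and holds for each individual list of vectors, whether or not it comes from a graph. For graphs, an exact exponent is known in the different model of monotone arithmetic circuits (Komarath, Pandey, and Rahul, 2023).

Section 2 states the results and Section 3 applies them to particular markets. The proofs are in Section 4.

## 2. Static-arbitrage upper bounds with basket quotes

Let $s\in\mathbb R^n_+$, $n\ge2$, be the asset prices at the common maturity, and let the interest rate be zero. The quoted underlyings are indexed by a set $E\supseteq\{1,\dots,n\}$ of size $N$. Underlying $e$ has price $a_e\cdot s$, where $a_e\in\mathbb Z^n\setminus\{0\}$ and $a_1,\dots,a_n$ are the unit vectors. We write $A=(a_e)_{e\in E}$.

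Calls on each underlying are quoted at the strikes $j/m$, $j=-m,\dots,m$. The negative strikes matter only for spreads. There are $M=N(2m+1)$ calls. Positions $y\in\mathbb R^M$ and cash $z$ give the payoff

$$\Pi_{y,z}(s)=z+\sum_{e\in E}\sum_{j=-m}^m y_{ej}\,(a_e\cdot s-j/m)^+ .$$

For a basket call with weights $\omega\in\mathbb R^n$ and strike $\kappa\in\mathbb R$, put

$$SR=\{(y,z):\ \Pi_{y,z}(s)\ge(\omega\cdot s-\kappa)^+\text{ for all }s\in\mathbb R^n_+\}.$$

This set is nonempty, since one can hold $|\omega_i|$ zero-strike calls on each asset and cash $|\kappa|$. Given ask prices $\overline p$ and bid prices $\underline p$, the sharp upper bound is

$$\inf\{z+\overline p\cdot\overline y-\underline p\cdot\underline y:\ (\overline y-\underline y,z)\in SR,\ \ \overline y,\underline y\ge0\}.\tag{1}$$

A *lifted description* of a set is a system of linear equations and weak inequalities, possibly with auxiliary variables, whose solution set projects onto it. Its *size* is the number of inequalities. A lifted description of $SR$ turns (1) into a linear program in which the quotes appear only in the objective.

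We also allow approximations. Suppose that each ask is raised, and the corresponding bid lowered, by a nonnegative amount, and that these amounts average $\varepsilon$. The cost of the positions $y$ then rises by $\varepsilon M\|y\|_\infty$ in the worst case. Accordingly, we call a set $P$ of portfolios *$\varepsilon$-accurate* if

$$P\subseteq SR\qquad\text{and}\qquad (y,\,z+\varepsilon M\|y\|_\infty)\in P\ \text{ for all }(y,z)\in SR.$$

The only $0$-accurate set is $SR$.

### 2.1. The tree-width of a market

For $X\subseteq E$ write $X^c=E\setminus X$ and

$$V(X)=\{u\in\mathbb R^n:\ a_e\cdot u=0\text{ for all }e\in X^c\},\qquad d(X)=\dim V(X).$$

Thus $V(X)$ consists of the price moves that affect only underlyings in $X$. Spaces $V(X)$ of pairwise disjoint sets form a direct sum. Since $V(X)\cap V(Y)=V(X\cap Y)$ and $V(X)+V(Y)\subseteq V(X\cup Y)$, we have

$$d(X)+d(Y)\le d(X\cap Y)+d(X\cup Y),\qquad d(\emptyset)=0.\tag{2}$$

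Partitions may have empty parts. The *width* of a partition $(X_1,X_2,X_3)$ of $E$ is $n-d(X_1)-d(X_2)-d(X_3)$.

A *layout* is a tree with at least two nodes and all inner nodes of degree three, together with a partition of $E$ indexed by its leaves. The three branches at an inner node define a partition of $E$, whose width is the width of that node. The *tree-width* $\tau$ of $A$ is the least positive integer for which some layout has at most one element per leaf and all widths at most $\tau$. Clearly $\tau\le n$.

This is the matroid tree-width of Hliněný and Whittle (2006). Their decompositions can be brought into this form by placing each element on a new leaf and splitting nodes of high degree, which by (2) does not increase the width.

### 2.2. Nonnegative payoffs on a grid

The building blocks are two statements about the grid $Q_q=\{0,\dots,q-1\}^n$, $q\ge1$. Unless stated otherwise, all constants depend only on $A$.

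**Lemma 1.** *The set of $(z,(g_e)_{e\in E})$, with $z\in\mathbb R$ and $g_e:a_e\cdot Q_q\to\mathbb R$, such that $z+\sum_e g_e(a_e\cdot x)\ge0$ for all $x\in Q_q$ has a lifted description of size $O(q^\tau)$.*

Let $\mathcal G_q$ be the set of nonnegative functions on $Q_q$ of the form

$$F(x)=1+\sum_{e\in E}g_e(a_e\cdot x),\qquad g_e:\mathbb Z\to\{-1,0,N\}.\tag{3}$$

**Lemma 2.** *Assume $\tau\ge2$. There are constants $c,\gamma>0$ with the following property. If $\beta_1,\dots,\beta_r:Q_q\to\mathbb R_+$ are such that $F+\gamma$ is a nonnegative combination of them for every $F\in\mathcal G_q$, then $r\ge cq^\tau$.*

These lemmas lead to the main result.

**Theorem 3.** *Fix $A$ as above. For all $m\ge1$, $\varepsilon\in[0,1]$, $\omega$ and $\kappa$, the least size of a lifted description of an $\varepsilon$-accurate set is*

$$\Theta\big(m+\min\{m,\varepsilon^{-1/2}\}^{\tau}\big),$$

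*with constants depending only on $A$. In particular, for $\varepsilon=0$, the least size of a lifted description of $SR$ is $\Theta(m^\tau)$.*

The common grid matters. Without it, a single index can force a much larger exponent.

**Theorem 4.** *Fix $n\ge2$. Let the underlyings be the $n$ assets and the index $s_1+\dots+s_n$, each with its own strikes $0=K_{e0}<\dots<K_{em}$, and define $SR$ accordingly. For all strikes, $SR$ has a lifted description of size $O(m^{\lceil n/2\rceil+1})$. For suitable strikes, evenly spaced for each underlying, every lifted description has size $\Omega(m^{\lfloor n/2\rfloor+1})$. The constants depend only on $n$.*

**Remark 1.** The lower bounds use no complexity assumption and allow arbitrary real coefficients. They concern formulations whose feasible region does not depend on the quotes, such as that of Peña et al. (2012). They do not bound the running time of methods that generate constraints after seeing the quotes. We have not tried to optimize the constants.

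## 3. Some examples

With vanilla calls only, $d(X)=|X|$ and $\tau=1$. This is the linear size found by Peña et al. (2012).

### 3.1. Indices

Suppose that $k\ge1$ baskets are quoted and that any $n$ of the $N=n+k$ vectors $a_e$ are linearly independent. Then $d(X)=(|X|-k)^+$ and

$$\tau=\min\{n,k+1\}.\tag{4}$$

This formula is known for MDS codes (Kashyap and Thangaraj, 2012), and the argument is short. Attach the elements one at a time along a path. Every inner node then has a singleton part, so its width is at most $n-(N-1-2k)=k+1$.

Conversely, take a layout with at most one element per leaf and root it at a nonempty leaf. Choose a lowest node such that the set $X$ of elements below it has $|X|>k$. Both of its children have $d=0$, so its width is $n-(n-|X|)^+\ge\min\{n,k+1\}$.

Thus each new index multiplies the size by a factor of order $m$, until it reaches the order $m^n$ of the number of cells. For an equally weighted index on 30 stocks, such as the DJX, the exponent is $2$ on a common grid. By Theorem 4 it is $16$ for worst-case strikes.

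### 3.2. Spreads

Suppose that $s_i-s_j$ is quoted for each edge $ij$ of a graph $G$ on the assets. Then $A$ represents the cycle matroid of the graph obtained by adding to $G$ a vertex adjacent to all others. Hliněný and Whittle (2006) prove that a graph with at least one edge has the same tree-width as its cycle matroid. Hence $\tau=\mathrm{tw}(G)+1$.

Spreads against a single benchmark therefore give size $\Theta(m^2)$, and all pairwise spreads give size $\Theta(m^n)$.

## 4. Proofs

Throughout, $b=\max_e\|a_e\|_1$, and $C$ denotes a constant that may change from line to line.

### 4.1. Proof of Lemma 1

Take a layout attaining $\tau$ and root it at the midpoint of an edge. For a node $u$, let $X_u$ be the set of elements at or below $u$. Let $\sigma_u(x)$ be the class of $x$ modulo $V(X_u)+V(X_u^c)$. Introduce one variable for each node $u$ and each class in $\sigma_u(Q_q)$, and write $\mu_u[x]$ for the variable of the class $\sigma_u(x)$. For all $x\in Q_q$ impose

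$$
\begin{aligned}
&\mu_u[x]\le\textstyle\sum_{e\in X_u}g_e(a_e\cdot x)&&\text{if $u$ is a leaf},\\
&\mu_u[x]\le\mu_{u'}[x]+\mu_{u''}[x]&&\text{if $u$ has children $u',u''$},\\
&0\le z+\mu_{u'}[x]+\mu_{u''}[x]&&\text{if $u'u''$ is the root edge}.
\end{aligned}\tag{5}
$$

Adding these inequalities gives $z+\sum_e g_e(a_e\cdot x)\ge0$.

Conversely, assume this holds on $Q_q$. Let $\mu_u[x]$ be the minimum of $\sum_{e\in X_u}g_e(a_e\cdot x')$ over $x'\in Q_q$ with $\sigma_u(x')=\sigma_u(x)$. The first line of (5) is clear.

For a minimizer $x'$, let $v_u$ be the component of $x'-x$ in $V(X_u)$. Adding $v_u$ to $x$ replaces $a_e\cdot x$ by $a_e\cdot x'$ for $e\in X_u$ and leaves the other underlyings unchanged. The point $x+v_{u'}+v_{u''}$ lies in $Q_q$, because each of its coordinates is a coordinate of a point of $Q_q$. It attains the minima for both $u'$ and $u''$. When these are the children of $u$, it also has the same class $\sigma_u$ as $x$. This gives the other two lines.

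It remains to count distinct inequalities. At an inner node, the inequality depends only on $x$ modulo $V(X_{u'})+V(X_{u''})+V(X_u^c)$. This is a rational subspace of codimension at most $\tau$, so $Q_q$ meets $O(q^\tau)$ of its cosets. At a leaf carrying $e$, the inequality depends only on $a_e\cdot x$. An empty leaf has one inequality. The root edge has no more inequalities than either of its ends. $\square$

### 4.2. Proof of Lemma 2

We construct a random $F\in\mathcal G_q$ which, on average, equals $1$ on a constant fraction of the grid. It has a family of zeros for each of finitely many subspaces of codimension less than $\tau$. Tree-width is what lets these families coexist without making $F$ negative. A set with many more than $q^{n-\tau}$ points is spread along such subspaces and can hardly avoid the zeros. Hence each $\beta_l$ can account for only $O(q^{n-\tau})$ points.

*Proof of Lemma 2.* Say that $X\subseteq E$ *splits* a subspace $U\subseteq\mathbb R^n$ if $U\subseteq V(X)+V(X^c)$.

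**Claim 1.** *One can assign to each subspace $U$ of codimension less than $\tau$ an element $e_U\in E$, with $a_{e_U}\not\perp U$, so that the following holds. If $X\ni e_U$ splits $U$ and $X'\ni e_{U'}$ splits $U'$, then $X\cap X'\neq\emptyset$.*

For $u\in\mathbb R^n$, let $u^X$ be obtained by setting to zero the coordinates $i\notin X$. If $u\in V(X)+V(X^c)$, its component in $V(X)$ must be $u^X$. So $X$ splits $U$ if and only if $a_e\cdot u^X=\mathbf 1_{e\in X}\,a_e\cdot u$ for all $e\in E$ and $u\in U$. Equivalently,

$$\xi_{X,e}:=\mathbf 1_{e\in X}\,a_e-a_e^X\ \perp\ U\quad\text{for all }e\in E.\tag{6}$$

*Constants.* Let $\mathcal D\subset\mathbb Z^n$ consist of all the $a_e$ and all the $\xi_{X,e}$. Put

$$\eta=\frac1{8|\mathcal D|(b+1)},\qquad\rho=\frac{\eta}{2b}.$$

In this subsection, $\|t\|$ is the distance from $t\in\mathbb R$ to the nearest integer, and $\|u\|=\max_i\|u_i\|$ for a vector $u$.

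For a positive integer $H$, consider $\Phi(u)=\prod_{i=1}^n\cos^{2H}(\pi u_i)$. Its Fourier coefficients are nonnegative, sum to $1$, and are supported on $\Xi=\{-H,\dots,H\}^n$. Denote its constant coefficient by $4\delta$, so that $4\delta\ge(2H+1)^{-n}$. Fix $H$ so large that $\cos^{2H}(\pi\rho)\le\delta$. Then

$$\mathbf 1_{\|u\|\le\rho}\ \ge\ \Phi(u)-\delta.\tag{7}$$

Let $\mathcal U$ be the finite set of subspaces of codimension less than $\tau$ that are orthogonal complements of subsets of $\Xi$. For each $U\in\mathcal U$, choose $v_U\in U$ with

$$\|\xi\cdot v_U\|\ge\frac1{4|\mathcal D|}>(b+1)\eta\quad\text{for all }\xi\in\mathcal D\text{ with }\xi\not\perp U.\tag{8}$$

To see that $v_U$ exists, draw it uniformly from the parallelepiped spanned by an integer basis of $U$. Each $\xi\cdot v_U$ in (8) is then uniform modulo $1$, so (8) fails with probability at most $1/2$.

Finally, let $\mathcal I=\mathcal U\times\{1,\dots,2nN+1\}$, $L=|\mathcal I|$, $\lambda=\delta^L$ and $\gamma=\lambda^2/2$.

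*The random function.* Let $\theta_{U,j}$, $(U,j)\in\mathcal I$, be independent and uniform on $[0,1]$. An integer $t$ is *$U$-close* to $\alpha\in\mathbb R$ if $\|\theta_{U,j}t-\alpha\|\le\eta$ for all but at most $2n$ indices $j$. At an element $e$, the integer $t$ has

- *state $0$* if it is $U$-close to $0$ for every $U\in\mathcal U$;
- *state $U$* if $a_e\not\perp U$, and $t$ is $U$-close to $a_e\cdot v_U$ and $U'$-close to $0$ for every $U'\ne U$.

There is at most one state. Indeed, since $2nN+1>4n$, being $U$-close to both $0$ and $a_e\cdot v_U$ gives $\|a_e\cdot v_U\|\le2\eta$. By (8) this forces $a_e\perp U$.

Set $g_e(t)=-1$ if $t$ has a state $U$ at $e$ with $e_U=e$. Set $g_e(t)=0$ if it has any other state, and $g_e(t)=N$ if it has none. Let $F$ be given by (3).

Define two random subsets of $Q_q$. The set $B_0$ consists of the $x$ with $\|\theta_{U,j}x\|\le\rho$ for all $(U,j)\in\mathcal I$. The set $Z$ consists of the $x$ such that, for some $U\in\mathcal U$,

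$$\|\theta_{U',j}\,x-\mathbf 1_{U'=U}\,v_U\|\le2\rho\quad\text{for all but at most $2n$ pairs }(U',j)\in\mathcal I.\tag{9}$$

**Claim 2.** *For every $\theta$, we have $F\ge0$ on $Q_q$, $F=1$ on $B_0$, and $F=0$ on $Z$.*

For $f:Q_q\to\mathbb R$ let $W(f)=\lambda\sum_{x\in B_0}f(x)-\sum_{x\in Z}f(x)$.

**Claim 3.** *For every fixed $T\subseteq Q_q$, we have $\mathbb E\,[W(\mathbf 1_T)^+]\le Cq^{n-\tau}$.*

For each $x\in\mathbb Z^n$, the mean of $\Phi(\theta_{U,j}x)$ is the sum of the Fourier coefficients with $\xi\cdot x=0$, which is at least $4\delta$. By (7) and independence, $\mathbb P(x\in B_0)\ge\lambda$ for $x\in Q_q$. Claim 2 then gives $F\in\mathcal G_q$ and

$$\mathbb E\,W(F+\gamma)\ge(\lambda^2-\gamma)q^n=\gamma q^n.$$

Discard any $\beta_l$ that vanishes identically, and scale the others to have maximum $1$. In a representation $F+\gamma=\sum_l\alpha_l\beta_l$ with $\alpha_l\ge0$, each $\alpha_l$ is at most $\max(F+\gamma)\le N^2+2$. Therefore

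$$W(F+\gamma)\le(N^2+2)\sum_l W(\beta_l)^+\le(N^2+2)\sum_l\int_0^1W(\mathbf 1_{\beta_l>t})^+\,dt.$$

Taking expectations and using Claim 3, we obtain $\gamma q^n\le Crq^{n-\tau}$. $\square$

We turn to the three claims. The first step in the proof of Claim 1 is a form of tree-width duality (Amini, Mazoit, Nisse, and Thomassé, 2009; Lyaudet, Mazoit, and Thomassé, 2010), which we prove for completeness.

*Proof of Claim 1.* *Step 1: an intersecting family.* Call a layout *narrow* if all its widths are less than $\tau$. Consider families $\mathcal F$ of subsets of $E$ that contain all sets of size at most one, are closed under taking subsets, and do not contain all the leaf sets of any narrow layout. Since $\tau\ge2$, the sets of size at most one form such a family.

Take a maximal such $\mathcal F$, and let $\mathcal B$ consist of the sets not in $\mathcal F$. Then $\mathcal B$ is closed under taking supersets, and its members have at least two elements. The layout with three leaves shows that every partition $(X_1,X_2,X_3)$ of width less than $\tau$ has a part in $\mathcal B$. In particular $E\in\mathcal B$.

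We show that any two members of $\mathcal B$ intersect. Otherwise there are disjoint minimal members $X$ and $Y$. By maximality of $\mathcal F$, some narrow layout has one leaf set equal to $X$ and all others in $\mathcal F$. Choose $J$ with $X\subseteq J\subseteq Y^c$ maximizing $d(J)+d(J^c)$. Replace the leaf set $X$ by $J$, and remove $J$ from all other leaf sets.

A partition $(X_0,X_1,X_2)$ at an inner node, with $X\subseteq X_0$, becomes $(X_0\cup J,X_1\setminus J,X_2\setminus J)$. We have

$$
\begin{aligned}
d(X_0\cup J)-d(X_0)&\ge d(J)-d(J\cap X_0)\\
&\ge d(J^c\cup X_1\cup X_2)-d(J^c)\\
&\ge d(X_1)-d(X_1\setminus J)+d(X_2)-d(X_2\setminus J).
\end{aligned}
$$

The first line is (2), the second compares $J$ with $J\cap X_0$, and the third applies (2) twice. So the layout remains narrow.

Symmetrically, there is a narrow layout with one leaf set $J^c$ and all others in $\mathcal F$. Delete these two leaves and join their neighbors. The result is a narrow layout with all leaf sets in $\mathcal F$, a contradiction.

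*Step 2: choosing $e_U$.* Put

$$\varphi(Y)=n-d(Y^c)-\dim(U\cap V(Y)).$$

Since $\varphi(E)=n-\dim U<\tau$, we may choose $Y$ minimal among the members of $\mathcal B$ with $\varphi(Y)<\tau$. Let $e_U$ be any element of $Y$.

Suppose that $X$ splits $U$, and put $Y_1=Y\cap X$ and $Y_2=Y\setminus X$. Each $u\in U\cap V(Y)$ is uniquely $u_1+u_2$ with $u_1\in V(X)$ and $u_2\in V(X^c)$, and necessarily $u_i\in V(Y_i)$. The map $u\mapsto u_2$ has kernel $U\cap V(Y_1)$. Hence

$$\dim(U\cap V(Y))\le\dim(U\cap V(Y_1))+d(Y_2).$$

It follows that $(Y_1,Y_2,Y^c)$ has width at most $\varphi(Y)$. As $d(Y_1^c)\ge d(Y^c)+d(Y_2)$, it also follows that $\varphi(Y_1)\le\varphi(Y)$. By symmetry $\varphi(Y_2)\le\varphi(Y)$.

One of $Y_1,Y_2,Y^c$ lies in $\mathcal B$, and by Step 1 it is not $Y^c$. Minimality gives $Y\subseteq X$ or $Y\subseteq X^c$. So every $X\ni e_U$ that splits $U$ contains $Y$ and belongs to $\mathcal B$. This proves the intersection property.

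Finally, if $a_{e_U}\perp U$, then the singleton $\{e_U\}$ splits $U$ and belongs to $\mathcal B$, which is impossible. $\square$

*Proof of Claim 2.* We use that $\|a_e\cdot u\|\le b\|u\|$. If $x\in B_0$, every $a_e\cdot x$ has state $0$, so $F(x)=1$. If $x$ satisfies (9), then $a_e\cdot x$ has state $U$ when $a_e\not\perp U$ and state $0$ otherwise. Only $e_U$ contributes to the sum in (3), so $F(x)=0$.

Now let $x$ be arbitrary. If some $a_e\cdot x$ has no state, then $F(x)\ge1+N-(N-1)>0$. Otherwise, let $X_U$ be the set of $e$ at which $a_e\cdot x$ has state $U$. Fix $U$ and write $X=X_U$. Each $e$ has at most $2n$ exceptional indices, so some $j$ satisfies

$$\|\theta_{U,j}\,a_e\cdot x-\mathbf 1_{e\in X}\,a_e\cdot v_U\|\le\eta\quad\text{for all }e\in E.$$

The cases $e=1,\dots,n$ say that $\|\theta_{U,j}x-v_U^X\|\le\eta$. Thus $\|\theta_{U,j}\,a_e\cdot x-a_e^X\cdot v_U\|\le b\eta$, and so $\|\xi_{X,e}\cdot v_U\|\le(b+1)\eta$ for all $e$. By (8) and (6), $X_U$ splits $U$.

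The sets $X_U$ are pairwise disjoint. By Claim 1, at most one $U$ has $e_U\in X_U$. Hence at most one term in (3) equals $-1$, and $F(x)\ge0$. $\square$

*Proof of Claim 3.* We cut $T$ into well-spread pieces, in the spirit of Göös, Lovett, Meka, Watson, and Zuckerman (2016).

*Step 1: finding a piece.* Suppose that $|T|>R^nq^{n-\tau}$ with $R\ge1$. Start with $S=T$ and $U=\mathbb R^n$. While some $\xi\in\Xi$ with $\xi\not\perp U$ is such that $\xi\cdot x$ takes one value on more than $|S|/R$ points of $S$, restrict $S$ to those points and replace $U$ by $U\cap\xi^\perp$.

This stops after at most $n$ rounds, with $|S|>q^{n-\tau}$ and $S$ inside a translate of $U$. Such a translate contains at most $q^{\dim U}$ points of $Q_q$. Hence $U\in\mathcal U$.

*Step 2: one piece.* We show that

$$\mathbb P\big(W(\mathbf 1_S)>0\big)\le CR^{-2n}.\tag{10}$$

Number the pairs $(U',j)\in\mathcal I$ as $\nu=1,\dots,L$, and put $v_\nu=\mathbf 1_{U'=U}\,v_U\in U$. Let $S_0=S$. Round $\nu$ *succeeds* if at least a fraction $\delta$ of the points $x\in S_{\nu-1}$ satisfy $\|\theta_\nu x-v_\nu\|\le2\rho$. In that case $S_\nu$ is the set of those points. Otherwise $S_\nu=S_{\nu-1}$. Thus $|S_\nu|\ge\lambda|S|$ always.

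Call round $\nu$ *bad* if, for some $\xi\in\Xi$ with $\xi\not\perp U$, the average of $\exp(2\pi i\,\theta_\nu\,\xi\cdot x)$ over $S_{\nu-1}$ has modulus greater than $2\delta$. Given the earlier rounds, the mean square modulus of this average is the probability that two independent uniform points of $S_{\nu-1}$ have the same value $\xi\cdot x$. By Step 1 this is at most $1/(\lambda R)$. By Markov's inequality, each round is bad with conditional probability at most $C/R$. So the probability of $2n$ or more bad rounds is at most $CR^{-2n}$.

Suppose there are fewer than $2n$ bad rounds. If $S\cap B_0=\emptyset$, then $W(\mathbf 1_S)\le0$. Otherwise pick $x_0\in S\cap B_0$. In a round that is not bad, expand the average of $\Phi(\theta_\nu(x-x_0)-v_\nu)$ over $x\in S_{\nu-1}$ in Fourier series.

The argument of $\Phi$ lies in $U$, so the frequencies $\xi\perp U$ contribute at least $4\delta$. The others contribute at least $-2\delta$. By (7), at least a fraction $\delta$ of the points satisfy $\|\theta_\nu(x-x_0)-v_\nu\|\le\rho$. Since $\|\theta_\nu x_0\|\le\rho$, the round succeeds.

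Therefore $S_L\subseteq Z$, and $|S\cap Z|\ge\lambda|S|\ge\lambda|S\cap B_0|$. Again $W(\mathbf 1_S)\le0$, which proves (10).

*Step 3: summing over pieces.* Put $t_0=2q^{n-\tau}$. While the remaining part of $T$ has $t>t_0$ points, remove a piece $S$ given by Step 1 with $R^n=t/t_0$. The pieces do not depend on $\theta$. By (10),

$$\mathbb E\,[W(\mathbf 1_S)^+]\le C|S|\frac{t_0^2}{t^2}\le Ct_0^2\sum_{i=t-|S|+1}^{t}\frac1{\max\{i,t_0\}^2}.$$

The ranges of $i$ for different pieces are disjoint, and $\sum_{i\ge1}\max\{i,t_0\}^{-2}\le2/t_0$. The final remainder contributes at most $t_0$. Since $f\mapsto W(f)^+$ is subadditive, the claim follows. $\square$

### 4.3. Proof of Theorem 3

*Exact upper bound.* As in Peña et al. (2012), we impose $\Pi_{y,z}\ge\ell$ separately for $\ell(s)=0$ and $\ell(s)=\omega\cdot s-\kappa$. The hyperplanes $a_e\cdot s=j/m$ cut $\mathbb R^n_+$ into pointed polyhedra on which $\Pi_{y,z}-\ell$ is affine.

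By Cramer's rule, their vertices lie in $(\Delta m)^{-1}\mathbb Z^n\cap[0,B]^n$ for positive integers $\Delta,B$ depending only on $A$. Their extreme rays have directions $u\ge0$ orthogonal to $n-1$ independent vectors $a_e$, and there are $O(1)$ such directions. Hence $\Pi_{y,z}\ge\ell$ on $\mathbb R^n_+$ if and only if this holds at the vertices and

$$\sum_{e,j}y_{ej}(a_e\cdot u)^+\ge\ell(u)-\ell(0)\quad\text{for all these directions }u.\tag{11}$$

Impose (11), and impose $\Pi_{y,z}\ge\ell$ on the grid above by Lemma 1, absorbing the linear part of $\ell$ into $g_1,\dots,g_n$. This describes $SR$ with $O(m^\tau)$ inequalities.

*Approximate upper bound.* Let $\varepsilon>0$ and $q=\lceil2b/\sqrt\varepsilon\,\rceil$. If $q>m$, the exact description is small enough. Otherwise let $P$ be the set of $(y,z)$ such that, for some $t\ge\|y\|_\infty$ and both choices of $\ell$, (11) holds and

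$$\Pi_{y,z}-\varepsilon Mt\ge\ell\quad\text{on }q^{-1}\mathbb Z^n\cap[0,B]^n.$$

By Lemma 1, $P$ has a description of size $O(m+q^\tau)$. It clearly satisfies the second requirement of $\varepsilon$-accuracy.

To see that $P\subseteq SR$, round each coordinate of a vertex $s$ at random to an adjacent multiple of $1/q$, obtaining $\tilde s$ with mean $s$. A call whose strike is farther than $b/q$ from $a_e\cdot s$ has unchanged mean payoff. Each underlying has at most $3bm/q$ other calls, and each of their payoffs changes by at most $b/q$. Thus

$$|\mathbb E\,\Pi_{y,z}(\tilde s)-\Pi_{y,z}(s)|\le3b^2Nm\,q^{-2}\|y\|_\infty\le\varepsilon Mt,$$

and so $\Pi_{y,z}(s)\ge\ell(s)$.

*Lower bound.* We use the factorization argument of Yannakakis (1991). Let $P$ be $\varepsilon$-accurate, with a lifted description of size $r$. Setting the constant terms of the description to zero gives a lifted description of the recession cone $\mathcal K$ of $P$.

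Since $P\subseteq SR$, every portfolio in $\mathcal K$ has nonnegative payoff. By Farkas' lemma, for each $s\ge0$ the linear form $(y,z)\mapsto\Pi_{y,z}(s)$ agrees on the lifted cone with a nonnegative combination of the $r$ slacks. Call its coefficients $\beta_1(s),\dots,\beta_r(s)$.

Suppose now that $\Pi_{y,z}\ge0$, and take $(y^0,z^0)\in SR$. For $t\ge0$,

$$\big(y^0+ty,\ z^0+tz+\varepsilon M\|y^0+ty\|_\infty\big)\in P.$$

Dividing by $t\to\infty$ gives $(y,z+\varepsilon M\|y\|_\infty)\in\mathcal K$. Since cash may be added first, we conclude that

$$\Pi_{y,z}\ge0\ \text{ and }\ \zeta\ge\varepsilon M\|y\|_\infty\quad\Longrightarrow\quad\Pi_{y,z}+\zeta\in\operatorname{cone}(\beta_1,\dots,\beta_r).\tag{12}$$

In particular, the span of the $\beta_l$ contains the constants and all call payoffs, so $r\ge m$. This settles the case $\tau=1$.

Let $\tau\ge2$ and $q=\lfloor c_0\min\{m,\varepsilon^{-1/2}\}\rfloor$, where $c_0\le1/(32b^2)$ is a small positive constant. If $q=0$, the bound $r\ge m$ suffices. Otherwise put $h=\lfloor m/(2bq)\rfloor/m$. Then $1/(4bq)\le h\le1/(2bq)$, and $mh$ is an integer that is at least $16b$.

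We realize each $F\in\mathcal G_q$ by a portfolio with small positions. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. With $g_e$ as in (3), define

$$G_e(t)=\sum_{|j|\le bq}g_e(j)\psi(t-j),\qquad\Lambda(t)=N-N\sum_{j=0}^{q-1}\psi(8b(t-j)).$$

Let $\hat G_e$ and $\hat\Lambda$ be their linear interpolants at the multiples of $1/(mh)$, and put

$$\Pi(s)=1+\sum_{e\in E}\hat G_e(a_e\cdot s/h)+\sum_{i=1}^n\hat\Lambda(s_i/h).$$

The interpolants are constant for $|t|\ge1/h$, so all kinks occur at quoted strikes. Hence $\Pi=\Pi_{y,z}$, where the positions $y$ are the changes of slope. The second derivatives of $G_e$ and $\Lambda$ are bounded by a constant, so $\|y\|_\infty\le C/(mh^2)$. For $c_0$ small enough,

$$\varepsilon M\|y\|_\infty\le C\varepsilon q^2\le Cc_0^2\le\gamma.$$

For $x\in Q_q$ we have $\Pi(hx)=F(x)$. To check that $\Pi\ge0$ everywhere, note that $\hat G_e\ge-1$ and $\hat\Lambda\ge0$, and distinguish two cases.

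- Some $s_i/h$ is at distance at least $1/(8b)$ from $\{0,\dots,q-1\}$. Then $\hat\Lambda(s_i/h)=N$, so $\Pi(s)\ge1$.
- Some $x\in Q_q$ has $\|s/h-x\|_\infty<1/(8b)$. Then each $a_e\cdot s/h$ is within $1/8$ of $a_e\cdot x$. Hence $\hat G_e(a_e\cdot s/h)=g_e(a_e\cdot x)$, so $\Pi(s)\ge F(x)\ge0$.

By (12) with $\zeta=\gamma$, the functions $x\mapsto\beta_l(hx)$ satisfy the hypothesis of Lemma 2. Thus $r\ge cq^\tau$. Together with $r\ge m$, this proves the theorem. $\square$

### 4.4. Proof of Theorem 4

*Upper bound.* As before, it suffices to impose $\Pi_{y,z}\ge\ell$ at the vertices of the cells, together with $O(1)$ conditions (11). At a vertex, at least $n$ of the $n+1$ underlyings sit at strikes. Fix the remaining underlying $e$ and one of the $m+1$ closed intervals $I$ into which its strikes cut $\mathbb R_+$.

Divide the other underlyings into two groups of size at most $\lceil n/2\rceil$. Let $u$ and $u'$ range over the choices of strikes in the two groups. The price of $e$ has the form $t_u+t'_{u'}$. When it lies in $I$, the value of $\Pi_{y,z}-\ell$ has the form $f_u+f'_{u'}$, with both terms affine in $(y,z)$. So we must impose

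$$f_u+\min\{f'_{u'}:\ t'_{u'}\in I-t_u\}\ge0\quad\text{for all }u,$$

omitting those $u$ for which the set is empty.

Sort the numbers $t'_{u'}$ and cut the line into half-open blocks of length $|I|$. Each window $I-t_u$ consists of a final segment of one block and an initial segment of the next. If $I$ is unbounded, use a single block and its final segments.

Introduce a variable bounded above by the minimum of $f'$ over each such segment. Defined recursively, these variables need at most two inequalities each, and each $u$ needs at most two more. This gives $O(m^{\lceil n/2\rceil})$ inequalities for each of the $O(m)$ pairs $(e,I)$.

*Lower bound.* We choose the strike spacings so that the single index encodes several baskets. Give the index the label $0$, and let $v=\lfloor n/2\rfloor+1$. Choose auxiliary vectors $\tilde a_0,\dots,\tilde a_n\in\mathbb Z^v$, any $v$ of them independent, such that $\tilde a_1,\dots,\tilde a_v$ are the unit vectors and the others have positive entries. By (4), their tree-width is $\min\{v,n+2-v\}=v$. Put $\tilde b=\max_e\|\tilde a_e\|_1$ and $q=\lfloor m/(2\tilde b)\rfloor$. We may assume $q\ge1$.

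Let $h_0=1$. Choose positive $h_{v+1},\dots,h_n$ that together with $1$ are linearly independent over $\mathbb Q$, and so small that

$$(h_1,\dots,h_v):=\tilde a_0-\sum_{e>v}h_e\tilde a_e$$

has positive entries. Use the strikes $K_{ej}=jh_e/2$.

Let $t_e$ be the price of underlying $e$ divided by $h_e$, and let $x=(t_1,\dots,t_v)$. The relation between the index and the assets reads

$$t_0-\tilde a_0\cdot x=\sum_{e>v}h_e\,(t_e-\tilde a_e\cdot x).$$

When all the $t_e$ are integers, it holds if and only if $t_e=\tilde a_e\cdot x$ for every $e$.

Put $I_e=\{0,\dots,q-1\}$ for $1\le e\le v$, and $I_e=\{0,\dots,\tilde bq\}$ otherwise. Then $D(s)=\sum_e\operatorname{dist}(t_e,I_e)$ is the payoff of a portfolio. It vanishes exactly at the points $s(x)=(h_i\,\tilde a_i\cdot x)_{i=1}^n$ with $x\in\{0,\dots,q-1\}^v$.

Take $F\in\mathcal G_q$ for the auxiliary vectors. Interpolate each $g_e$ linearly on $I_e$ and extend it by constants. The payoff

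$$1+\sum_e g_e(t_e)+\Gamma D(s)$$

equals $F(x)$ at $s(x)$. For $\Gamma$ large, it is nonnegative at all other vertices of the cells. Its slopes along their rays are nonnegative, because the $g_e$ are bounded and $D\ge0$. So it is nonnegative on $\mathbb R^n_+$.

The proof of (12) with $\varepsilon=0$ applies to any strikes. Lemma 2, applied to the functions $x\mapsto\beta_l(s(x))$, now gives $r\ge cq^v=\Omega(m^{\lfloor n/2\rfloor+1})$. $\square$
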